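\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\sP{\mathcal{P}}
\newcommand\sC{\mathcal{C}}
\newcommand\fm{\mathfrak{m}}
\newcommand\fa{\mathfrak{a}}
\newcommand\fn{\mathfrak{n}}
\newcommand\fq{\mathfrak{q}}
\newcommand\wt{\widetilde}
\DeclareMathOperator\ord{ord}
\DeclareMathOperator\PO{PO}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem*{Thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Remark}[equation]{Remark}
\newtheorem{Examples}[equation]{Examples}

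\begin{document}
\title{Positivity of polynomials on compact subsets of reducible curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Let $K$ be a compact semi-algebraic set of dimension one. We
  determine when there are finitely many weights in terms of which
  every non-negative polynomial on $K$ is a weighted sum of
  squares. The Zariski closure of $K$ may be reducible and may have
  arbitrary singularities. The criterion consists of finitely many
  finite-dimensional conditions at the singular points. For compact
  real plane curves, it yields a complete list of the admissible
  singularities. We also show that the non-negative $C^r$ splines,
  $r\ge 1$, on a full-dimensional simplicial complex with an interior
  facet form a finitely generated preordering exactly when the
  dimension is one and $r$ is odd.
\end{abstract}
\maketitle

\section*{Introduction}

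Let $K\subset\R^n$ be a compact semi-algebraic set, and let $\sP(K)$
be the cone of polynomials that are non-negative on $K$. The
\emph{preordering} $\PO(g_1,\dots,g_s)$ consists of all sums of
elements $ga^2$, where $g$ is a square-free product of the $g_i$. If
$K=\{g_1\ge 0,\dots,g_s\ge 0\}$, it contains every polynomial that is
strictly positive on $K$, by Schm\"udgen's theorem \cite{Schm}. A
basic question is whether the $g_i$ can be chosen so that polynomials
with zeros are covered as well, that is, whether $\sP(K)$ is
\emph{finitely generated}.

This never happens if $\dim(K)\ge 3$ \cite{Sch00}. In dimension one,
Scheiderer \cite{Sch03} answered the question for subsets of
irreducible curves. In particular, $\sP(K)$ is finitely generated if
the curve is non-singular, and he later obtained degree bounds in that
case \cite{Sch18}. For reducible curves, Plaumann \cite{Pl10} decided
when sums of squares without any weights suffice and gave sufficient
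conditions for preorderings. In \cite{Pl12}, he showed that the
non-negative continuous piecewise polynomials on a graph are generated
by the tent functions. The curve behind that result is a union of
lines with independent tangents at each intersection point. He points
out there that the problem is open for general semi-algebraic subsets
of reducible curves.

\smallskip We solve this problem for compact sets. Let $\dim(K)=1$,
let $C$ be the Zariski closure of $K$, and let $(R,\fm)$ be the
completed local ring of $C$ at a point $p\in K$. Write $R_+$ for the
elements of $R$ that are non-negative along $K$. For $f\in R_+$,
consider the elements of $R$ that vanish on all irreducible components
of $C$ on which $f$ vanishes. Among these, the ones that are $O(f)$
along $K$ form an ideal $I(f)$, and the ones that are $o(f)$ form an
ideal $J(f)$. A \emph{term} is an element $ga^2\in I(f)$, where $g\in
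R_+$ vanishes on all or on none of the branches of each
component. Precise definitions are given in Sections~\ref{sec:prelim}
and~\ref{sec:main}. The main result is Thm.~\ref{thm:Main}:

\begin{Thm*}
  Let $K$ be a compact semi-algebraic set of dimension one. Then
  $\sP(K)$ is finitely generated if and only if the following hold at
  every singular point of $C$ that is a non-isolated point of $K$, for
  all $f\in R_+$.
  \begin{enumerate}
  \item[(A)] Every $h\in I(f)$ for which the limits of $h/f$ along $K$
    are non-negative is congruent modulo $J(f)$ to a sum of terms.
  \item[(B)] The space $J(f)$ is obtained from $\fm I(f)$ by repeating
    the following step: if the current space contains a sum of terms
    $\sum_l g_lb_l^2$ and $g_1a^2$ is a term, adjoin $g_1ab_1$.
  \end{enumerate}
  Only finitely many ideals $I(f)$ have to be tested, and each test
  takes place in the finite-dimensional space $I(f)/\fm I(f)$.
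\end{Thm*}

\noindent We deduce that all branches carrying a part of $K$ must be
smooth (Prop.~\ref{prop:Necessary}). On the other hand, any number of
non-singular components may touch to any order, as long as $K$ leaves
the point in directions that lie in an open half-space
(Prop.~\ref{prop:Pointed}). Between these extremes, the answer depends
on parities. In the plane, it can be made fully explicit
(Thm.~\ref{thm:Plane}). The \emph{contact order} of two smooth
branches is their intersection multiplicity.

\begin{Thm*}
  Let $C$ be a plane curve with $C(\R)$ compact and Zariski dense. Then
  $\sP(C(\R))$ is finitely generated if and only if the following
  holds at every non-isolated real point $p$. The components that have
  a real branch at $p$ have only real smooth branches there. These
  branches form an ordinary node, or else they belong to distinct
  components and satisfy one of the following conditions:
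  \begin{enumerate}
  \item They are pairwise transversal.
  \item All contact orders are even.
  \item Their number is odd, exactly one pair is tangent, and this pair
    has odd contact order.
  \end{enumerate}
\end{Thm*}

\noindent By comparison, sums of squares without weights allow no real
singularity in the plane other than an ordinary double point
\cite{Pl10}.

Tangent components also occur when continuous piecewise polynomials
are replaced by differentiable ones. For these we obtain
(Thm.~\ref{thm:Splines}):

\begin{Thm*}
  Let $\Delta\subset\R^n$ be a purely $n$-dimensional simplicial
  complex in which some two simplices share a facet, and let $r\ge
  1$. The non-negative $C^r$ splines on $\Delta$ form a finitely
  generated preordering of $\sC^r(\Delta)$ if and only if $n=1$ and
  $r$ is odd.
\end{Thm*}

Several of our tools come from earlier work. The passage from local to
global in Thm.~\ref{thm:LocalGlobal} adapts the arguments of
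Scheiderer \cite{Sch03,Sch06} and of Kuhlmann, Marshall, and Schwartz
\cite{KMS} to functions that vanish on whole components. Testing
positivity in $I/\fm I$ is an idea of Burgdorf, Scheiderer, and
Schweighofer \cite{BSS}, and the step in (B) is a form of facial
reduction \cite{BW}. Prop.~\ref{prop:Pointed} imitates the proof of
Gordan's lemma; see Jiang and Luli \cite{JL} for a related finiteness
result on linear inequalities in one variable. The bases in
Section~\ref{sec:plane} are weighted versions of those of Bhargava
\cite{Bh}. We do not treat non-compact sets, where global obstructions
appear as well \cite{Sch00,Pl10}, and we give no degree bounds.

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ is a reduced affine curve over $\R$ with coordinate
ring $A$, and $K\subset C(\R)$ is compact, semi-algebraic and Zariski
dense in $C$. We write $P\subset A$ for the cone of functions that are
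non-negative on $K$. This covers the setting of the introduction: the
ideal of $K$ is finitely generated, and isolated points of the Zariski
closure only contribute direct factors $\R$. A \emph{component} is an
irreducible component of $C$ over $\R$. We use standard facts on
semi-algebraic sets from \cite{BCR}. We also use Schm\"udgen's theorem
\cite{Schm}: if $K=\{g_1\ge 0,\dots,g_s\ge 0\}$ in $C(\R)$, then
$\PO(g_1,\dots,g_s)$ contains all elements of $A$ that are strictly
positive on $K$.

Fix a closed point $p$ of $C$, real or not, with completed local ring
$(R,\fm)$. The ring $R$ is reduced, and its normalization is a product
\[
\wt R=\prod_\beta k_\beta[[t_\beta]],\qquad k_\beta\in\{\R,\C\},
\]
over the \emph{branches} $\beta$ at $p$. Let $e_\beta$ be the
idempotents of $\wt R$, let $\ord_\beta$ be the order on $\beta$, and
put $t=(t_\beta)$. We fix an integer $c\ge 1$ with
\[
t^c\wt R\subset\fm.
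\]
Each branch belongs to one component. We say that $f\in R$
\emph{vanishes on} a component $D$ if it vanishes on all branches of
$D$ at $p$. Such elements form the ideal of $R$ generated by the ideal
of $D$ in $A$. Recall that all elements of $1+\fm$ are squares.

A real branch has two halves, $t_\beta>0$ and $t_\beta<0$. We call it
\emph{two-sided} if both halves lie in $K$ near $p$, and
\emph{one-sided} if exactly one does; we take that one to be
$t_\beta>0$. Branches of these two kinds are \emph{active}, and all
other branches are \emph{inactive}. The sign of a power series on a
half-branch is the sign of its leading term. Let $R_+$ be the set of
$f\in R$ that are non-negative on all half-branches in $K$ and satisfy
$f(p)\ge 0$ if $p\in K$. Thus $R_+=R$ if $p\notin K$. Put
\[
G=\{g\in R_+\ |\ \text{if $g$ vanishes on a branch, it vanishes on
  its component}\}.
\]
The image of $P$ in $R$ is contained in $G$.

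\begin{Def}\label{def:I}
  For $f\in R_+$, let $I(f)$ be the ideal of all $h\in R$ such that
  \begin{enumerate}
  \item $\ord_\beta(h)\ge\ord_\beta(f)$ for every active branch $\beta$;
  \item $h$ vanishes on every component on which $f$ vanishes;
  \item $h(p)=0$, if $p\in K$ and $f(p)=0$.
  \end{enumerate}
  A \emph{term} for $f$ is an element $ga^2\in I(f)$ with $g\in G$ and
  $a\in R$. For $\Gamma\subset G$, let $Q_\Gamma(f)$ be the set of sums
  of terms with $g\in\Gamma$. We say that $\Gamma$ \emph{generates at
    $p$} if $f\in Q_\Gamma(f)$ for all $f\in R_+$.
\end{Def}

For fixed $f$ and $g\in G$, put $\fa_g=\{a\in R\ |\ ga^2\in
I(f)\}$. This set is again described by order and vanishing
conditions. It is therefore an ideal, and $g\fa_g^2\subset I(f)$.

\begin{Remark}\label{rem:Basic}
  (1) If $h\in I(f)\cap R_+$, then $I(h)\subset I(f)$ and
  $Q_\Gamma(h)\subset Q_\Gamma(f)$.

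  (2) On an active branch, the order of a sum of elements of $R_+$ is
  the least order of a summand.

  (3) For $f\in R_+$, put $f_\pm=f\pm\sum t^ce_\beta$. The sum runs
  over the inactive branches $\beta$ such that $f$ vanishes on $\beta$
  but not on its component. Then $f=\frac12(f_++f_-)$, with $f_\pm\in
  R_+$ and $I(f_\pm)=I(f)$. The elements $f_\pm$ agree with $f$ on the
  active branches, and they satisfy the condition defining $G$ on all
  inactive branches.
\end{Remark}

\begin{Lemma}\label{lem:Approx}
  For every $g\in G$, there is a unit $u\in R$ such that $u^2g$ is the
  image of an element of $P$.
\end{Lemma}

\begin{proof}
  Choose $g_0\in A$ that vanishes on the components through $p$ on
  which $g$ vanishes and agrees with $g$ modulo a high power of
  $\fm$. Since $g$ is non-zero on all remaining branches, we have
  $g_0\in(1+t^c\wt R)g\subset(1+\fm)g$. In particular, $g_0\in
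  R_+$. Hence the closure $W$ of $\{x\in K\ |\ g_0(x)<0\}$ does not
  contain $p$. Since $\dim(K)=1$, the function $g_0$ has only finitely
  many zeros on $W$. Choose $\chi\in A$ that vanishes at these points
  and satisfies $\chi(p)=1$. Let $\rho$ be the sum of the squares of a
  set of generators of the ideal of $p$, so that $\rho>0$ on $W$. By
  the {\L}ojasiewicz inequality, $\chi^{2k}\le N\rho|g_0|$ on $W$ for
  suitable $k$ and $N$. Then $g_0(\chi^{2k}+N\rho g_0)$ lies in $P$,
  and the second factor lies in $1+\fm$.
\end{proof}

\section{Positivity on reducible curves}\label{sec:main}

We first decide when a given preordering contains all non-negative
functions.

\begin{Thm}\label{thm:LocalGlobal}
  Assume that $K=\{g_1\ge 0,\dots,g_s\ge 0\}$ in $C(\R)$, and let
  $\Gamma$ be the set of square-free products of the $g_i$. Then
  $P=\PO(g_1,\dots,g_s)$ if and only if $\Gamma$ generates at every
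  closed point of $C$.
\end{Thm}

\begin{proof}
  Put $M=\PO(g_1,\dots,g_s)$ and suppose that $M=P$. Fix $p$ and $f\in
  R_+$. Let $B$ be the set of branches $\beta$ such that $f$ vanishes
  on $\beta$ but not on its component. By Remark~\ref{rem:Basic}(3),
  we may assume that all of these are active. For $N\ge c$, the element
  $f_N=f+\sum_{\beta\in B}t^{2N}e_\beta$ lies in $G$. By
  Lemma~\ref{lem:Approx}, it is a unit square times an element $f'\in
  P$. The summands in a representation of $f'$ in $M$ lie between $0$
  and $f'$ on $K$. As $K$ is Zariski dense, they belong to
  $I(f_N)$. Thus $f_N$ is a sum of elements $ga^2\in I(f_N)$ with
  $g\in\Gamma$.

  If $\beta\in B$ and $g$ does not vanish on $\beta$, then
  $2\ord_\beta(a)\ge 2N-\ord_\beta(g)$. For large $N$, it follows that
  $ae_\beta\in\fm$, and we replace $a$ by $a-ae_\beta$. After these
  replacements, all summands vanish on $B$ and are unchanged on the
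  other branches. Hence $f\in Q_\Gamma(f)$.

  Conversely, suppose that $\Gamma$ generates everywhere, and let $f\in
  P$. Let $I\subset A$ consist of the elements that lie in $I(f)$ at
  every closed point. It is a finite intersection of ideals of
  components and of ideals primary to points. Completion commutes with
  finite intersections, so $IR=I(f)$ at every $p$. For the same
  reason, $\{a\in A\ |\ ga^2\in I\}$ generates $\fa_g$ for
  $g\in\Gamma$. Let $\fm_p\subset A$ be the ideal of $p$. It follows
  that the image of $M\cap I$ in $I/\fm_pI=I(f)/\fm I(f)$ contains the
  image of $Q_\Gamma(f)$.

  An element of $I(f)$ whose class is close to that of $f$ has the same
  signs as $f$ along $K$ near $p$. It therefore lies in $R_+$, and
  hence in $Q_\Gamma(f)$. So for every $p$, the class of $f$ is an
  interior point of the image of $M\cap I$. By Nakayama's lemma,
  $M\cap I$ generates $I$.

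  Let $q_1,\dots,q_N\in M\cap I$ be generators of $I$, and let $p\in
  K$. The class of $f$ is interior to the cone spanned by the $q_l$ in
  $I/\fm_pI$ if and only if
  \[
  f=\sum_l\sigma^p_l\,q_l\quad\text{for some }\sigma^p_l\in A\text{ with
  }\sigma^p_l(p)>0.
  \]
  This property is open in $p$ and persists when the family is
  enlarged. By compactness, one family has it for all $p\in K$. Cover
  $K$ by finitely many sets $\{\sigma^{p_i}_l>0\text{ for all }l\}$.
  Approximate a subordinate continuous partition of unity by elements
  $\psi_i\in A$ with $\sum\psi_i=1$. For a good enough approximation,
  each $\sigma_l=\sum_i\psi_i\sigma_l^{p_i}$ is strictly positive on
  $K$, and so lies in $M$ by Schm\"udgen's theorem. Therefore
  $f=\sum\sigma_lq_l\in M$.
\end{proof}

Now let $p$ be a non-isolated point of $K$, let $f\in R_+$, and put
$I=I(f)$. For each active branch $\beta$ on which $f$ does not vanish,
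let $\lambda_\beta(h)$ be the constant term of $h/f$ on $\beta$. These
linear forms on $I$ are the coordinates of a linear map $\lambda$, and
we put
\[
J=J(f)=\ker(\lambda).
\]
Then $\fm I\subset J$, and $\lambda\ge 0$ on $I\cap R_+$. Call $f$
\emph{small} if its order on each active branch is infinite or at most
$3c$. There are only finitely many ideals $I(f)$ with $f$ small. Both
$J$ and the cone $\{\lambda\ge 0\}$ are determined by $I$.

\begin{Lemma}\label{lem:Finite}
  For a finite set $\Gamma\subset G$, the following are equivalent:
  \begin{enumerate}
  \item $\Gamma$ generates at $p$.
  \item For every $f\in R_+$, the image of $Q_\Gamma(f)$ in $I/\fm I$
    is dense in the polyhedral cone $\{\lambda\ge 0\}$.
  \item The same holds for every small $f\in R_+$.
  \end{enumerate}
\end{Lemma}

\begin{proof}
  Assume (1). If $h\in I$ and $\lambda(h)\ge 0$, then $h+\epsilon f\in
  I\cap R_+\subset Q_\Gamma(f)$ for all $\epsilon>0$. This gives (2),
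  and (2) trivially implies (3).

  Assume (3), and let $f$ be small. Its class is interior to
  $\{\lambda\ge 0\}$, and hence to the convex image of
  $Q_\Gamma(f)$. Thus $f\equiv\sum\theta_lq_l$ modulo $\fm I$, with
  real numbers $\theta_l>0$ and terms $q_l\in Q_\Gamma(f)$ that span
  $I/\fm I$. The $q_l$ generate $I$, so that $f=\sum(\theta_l+u_l)q_l$
  with $u_l\in\fm$. These coefficients are squares, whence $f\in
  Q_\Gamma(f)$.

  An arbitrary $f\in R_+$ is the sum of a small element of $I(f)\cap
  R_+$ and of the elements $fe_\beta$, where $\beta$ runs over the
  active branches with $3c<\ord_\beta(f)<\infty$. For such a branch,
  choose $j\in\{c,c+1\}$ with the parity of $\ord_\beta(f)$. The
  element $t^je_\beta\in R_+$ is small. Its representation shows that
  some $g\in\Gamma$ has order at most $c+1$ on $\beta$, of this same
  parity. Hence $fe_\beta=ga^2$ with $a\in t^c\wt Re_\beta\subset
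  R$. This is a term for $f$.
\end{proof}

\begin{Def}\label{def:Real}
  A linear subspace $L$ with $\fm I\subset L\subset I$ is \emph{real}
  if
  \[
  \sum_l g_lb_l^2\in L,\quad g_l\in G,\quad b_l\in\fa_{g_l}
  \qquad\Longrightarrow\qquad g_lb_l\,\fa_{g_l}\subset L\ \text{ for all }l.
  \]
\end{Def}

Intersections of real subspaces are real. The smallest real subspace
is reached from $\fm I$ by finitely many applications of the
implication in the definition, because $\dim(I/\fm I)<\infty$. The
subspace $J$ is real, since $\lambda\ge 0$ on terms and
$\lambda_\beta(gab)^2=\lambda_\beta(ga^2)\lambda_\beta(gb^2)$. The two
conditions from the introduction now read as follows:
\begin{enumerate}
\item[(A)] $\{h\in I\ |\ \lambda(h)\ge 0\}=Q_G(f)+J$.
\item[(B)] No proper subspace of $J$ is real.
\end{enumerate}

\begin{Prop}\label{prop:Local}
  Let $p$ be a non-isolated point of $K$. If a finite subset of $G$
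  generates at $p$, then \textup{(A)} and \textup{(B)} hold for all
  $f\in R_+$. Conversely, if they hold for all small $f$, then a
  finite subset of $G$ generates at $p$.
\end{Prop}

\begin{proof}
  Let $\Gamma$ be a finite generating set, let $f\in R_+$, and let
  $L\subset J$ be real. For $g\in\Gamma$, put
  \[
  V_g=\fa_g\big/\{b\in\fa_g\ |\ gb\,\fa_g\subset L\}.
  \]
  This is a quotient of $\fa_g/\fm\fa_g$, so it has finite
  dimension. The image of $Q_\Gamma(f)$ in $I/L$ is the image of the
  product of the positive semidefinite cones under the linear map
  \[
  \bigoplus_{g\in\Gamma}\operatorname{Sym}^2(V_g)\longrightarrow I/L
  \]
  that sends $a\cdot b\in\operatorname{Sym}^2(V_g)$ to $gab$. Since $L$
  is real, the kernel meets this product of cones only in $0$. The
  image is therefore closed and contains no line. By
  Lemma~\ref{lem:Finite}, it contains the classes of all $h$ with
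  $\lambda(h)\ge 0$. In particular, it contains the subspace $J/L$, so
  that $L=J$. This proves (B), and also (A).

  Conversely, fix $f$ satisfying (A) and (B). By (B), finitely many
  applications of Definition~\ref{def:Real} lead from $\fm I$ to
  $J$. By (A), the polyhedral cone $\{\lambda\ge 0\}\subset I/J$ is
  spanned by finitely many terms. Let $\Gamma$ contain all elements of
  $G$ that occur in either place.

  Let $\phi$ be a linear form on $I/\fm I$ that is non-negative on
  $Q_\Gamma(f)$. For $g\in\Gamma$, the form $(a,b)\mapsto\phi(gab)$ on
  $\fa_g$ is positive semidefinite. If $\phi$ vanishes on a sum of
  terms $\sum g_lb_l^2$ with $g_l\in\Gamma$, it therefore vanishes on
  each $g_lb_l\fa_{g_l}$. By induction, $\phi$ vanishes on $J$. It is
  then non-negative on $\{\lambda\ge 0\}$. By duality, the image of
  $Q_\Gamma(f)$ is dense in this cone. Now take the union of the sets
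  $\Gamma$ for the finitely many ideals $I(f)$ with $f$ small, and
  apply Lemma~\ref{lem:Finite}.
\end{proof}

\begin{Thm}\label{thm:Main}
  Let $K$ be a compact, Zariski dense, semi-algebraic subset of a
  reduced affine curve $C$. The preordering $P$ is finitely generated
  if and only if \textup{(A)} and \textup{(B)} hold for all $f\in R_+$
  at every singular point of $C$ that is a non-isolated point of
  $K$. It suffices to check them for the finitely many ideals $I(f)$
  with $f$ small.
\end{Thm}

\begin{proof}
  Generators of $P$ describe $K$, so necessity follows from
  Thm.~\ref{thm:LocalGlobal} and Prop.~\ref{prop:Local}.

  For sufficiency, let $\Sigma$ be the finite set consisting of the
  singular closed points of $C$ and the boundary points of $K$ in
  $C(\R)$. We claim that a finite subset of $G$ generates at each
  $p\in\Sigma$. Suppose first that $p$ has an active branch. If $p$ is
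  singular, use Prop.~\ref{prop:Local}, and if not, take
  $\{1,t\}$. Now suppose that $p$ has no active branch. If $p\in K$,
  the units in $R_+$ are squares. For the other $f$, there are only
  finitely many ideals $I(f)$, and each is contained in $R_+$. By
  Remark~\ref{rem:Basic}(3), each has finitely many generators $g\in
  G$. Every element of $R$ is a difference of two squares,  so the elements $\pm g$, together with $1$, generate at $p$.

  By Lemma~\ref{lem:Approx}, we can take all these elements from
  $P$. We add finitely many more in order to describe $K$. For
  $p\in\Sigma\cap K$, the set $G\cap t^c\wt R$ contains an element that
  is negative on all real half-branches outside $K$. We add a
  corresponding element of $P$, and also a ball constraint. The set
  $K'$ described by the resulting inequalities is compact and contains
  $K$ as an open subset. By Weierstrass approximation, some further
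  element of $P$ is negative on the compact set $K'\setminus K$.

  At a point of $K\setminus\Sigma$, all elements of $R_+$ are
  squares. At a closed point outside $K\cup\Sigma$, we have $I(f)=R$
  for $f\ne 0$, and $-1$ is a square or a square times a generator. So
  Thm.~\ref{thm:LocalGlobal} applies.
\end{proof}

\begin{Remark}
  For small $f$, we have $I\cap t^{4c}\wt R\subset t^cI\subset\fm
  I$. In (A) and (B), all power series can therefore be truncated
  modulo $t^{4c}$. (Where this would turn a non-zero branch of $g\in G$
  into zero, use $t^{4c}$ instead.) The conditions then become
  first-order statements over $\R$ about finitely many Puiseux
  coefficients, which can be checked by quantifier elimination.
\end{Remark}

The criterion severely restricts the individual components. For
irreducible $C$, the following belongs to the results of \cite{Sch03}.

\begin{Prop}\label{prop:Necessary}
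  Suppose that a finite subset of $G$ generates at $p$, and let $D$ be
  a component with an active branch at $p$. Then all branches of $D$ at
  $p$ are active and smooth. If there are several, then they are
  two-sided and have linearly independent tangents.
\end{Prop}

\begin{proof}
  \emph{The branches are active.} Let $\fq\subset R_+$ be the ideal of
  elements vanishing on all active branches. Let $\fq_0\subset\fq$ be
  the ideal of elements vanishing on all components with an active
  branch. Every element of $\fq$ is a sum of elements $ga^2\in\fq$
  with $g\in G$. If $a$ is a unit, then $g\in\fq\cap
  G\subset\fq_0$. Otherwise, $ga^2=a\cdot ga\in\fm\fq$. So $\fq=\fq_0$
  by Nakayama's lemma. Since $t^ce_\beta\in\fq$ for every inactive
  $\beta$, the claim follows.

  \emph{The branches are smooth.} Let $\beta$ be active, and let $\fn$
  be the ideal of elements vanishing on all other branches. By the
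  first step, $I(f)\subset\fn$ for $f\in\fn\cap R_+$. Let $S$ and $V$
  be the sets of finite values of $\ord=\ord_\beta$ on $R$ and on
  $\fn$. Both contain all large integers, and $S+V\subset V$. Suppose
  that the least positive element $e$ of $S$ is at least $2$. For $v\in
  V$, let $\delta(v)$ be the distance to the next larger element of
  $V$. We claim:
  \begin{itemize}
  \item[$(*)$] If $v=\ord(f)$ with $0\ne f\in\fn\cap R_+$ and
    $\delta=\delta(v)<e$, then there is $\alpha>0$ with
    $\alpha,\alpha+\delta\in S$ and $v-\alpha,v-\alpha+\delta\in V$.
  \end{itemize}
  Indeed, $L=\{h\in I(f)\ |\ \ord(h)>v+\delta\}$ contains $\fm I(f)$
  and is a proper subspace of $J$. By (B), it is not real. So there are
  terms $ga^2$ and $gb^2$ with $\ord(gb^2)>v+\delta$ and $gab\notin
  L$. This forces $\ord(gab)=v+\delta$ and $\ord(ga^2)=v$. Put
  $\alpha=\ord(a)$. Then $\ord(b)=\alpha+\delta$, and $\alpha>0$
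  because $\delta\notin S$. As $ga,gb\in\fn$, this proves $(*)$.

  If $\beta$ is one-sided, apply $(*)$ to the least $v$ with
  $\delta(v)<e$ to get a contradiction. If $\beta$ is two-sided, then
  $(*)$ applies to even $v$. Let $s\ge e$ be the least odd element of
  $S$. Take the least even $v$ with $\delta(v)=1$. By minimality,
  $v-\alpha$ is odd, and hence so is $\alpha$. The number
  $v-\alpha+s$ is even with $\delta(v-\alpha+s)=1$, which forces
  $\alpha=s$. Thus $s+1\in S$.

  Next take the least even $v$ with $\delta(v)<e$. The same reasoning
  gives $\alpha=s$, so that $w=v-s\in V$. Then $v+1=w+(s+1)\in
  V$. Hence $\delta(v)=1$, and $w+1\in V$ by $(*)$. But $w+1$ is even
  and less than $v$, and $\delta(w+1)<e$ because $w+e\in V$. This is a
  contradiction.

  \emph{Several branches.} Suppose that $D$ has a branch besides
  $\beta$. By smoothness, $\fn=t^m\wt Re_\beta$ for some $m\ge 1$. Put
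  $m'=m+1$ if $\beta$ is two-sided and $m$ is odd, and $m'=m$
  otherwise. The representation of $t^{m'}e_\beta\in R_+$ contains a
  term $ga^2\in\fn$ of order $m'$. The element $g\in G$ vanishes on no
  branch of $D$, so $a$ vanishes on all branches of $D$ other than
  $\beta$. In particular, $a\in\fm$. From $ga\in\fn$ we get $m'\ge
  m+\ord(a)$. So $\beta$ is two-sided and $\ord(a)=1$. The differential
  of $a$ then separates the tangent of $\beta$ from the other tangents
  of $D$.
\end{proof}

\begin{Prop}\label{prop:Pointed}
  Let $p$ be a non-isolated point of $K$. Assume that every component
  with an active branch is non-singular at $p$, and that the tangent
  directions of the half-branches of $K$ at $p$ lie in an open
  half-space. Then a finite subset of $G$ generates at $p$.
\end{Prop}

\begin{proof}
  There is $x\in\fm$ that is positive and of order one on every
  half-branch of $K$. By adding an element of $t^c\wt R$, we can make
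  $x$ non-zero on the inactive branches. Then $R$ is a finite free
  module over $\mathcal O=\R[[x]]$, and each active branch is an
  $\mathcal O$-linear map $\beta\colon R\to\mathcal O$. Order the field
  $\R((x))$ so that $x>0$.

  Let $\fn\cong\mathcal O^s$ be the ideal of elements vanishing on a
  given set of components. Consider the polytope
  \[
  \Pi=\{\xi\in\R((x))^s\ |\ -1\le\xi_i\le 1\text{ for all }i,\ \
  \beta(\xi)\ge 0\text{ for all active }\beta\}.
  \]
  It is contained in $\fn\cap R_+$, and every element of $\fn\cap R_+$
  is a positive real multiple of a point of $\Pi$. As over any ordered
  field, $\Pi$ is the convex hull of finitely many vertices $g_j$. The
  coefficients of a convex combination lie in $\mathcal O$ and are of
  the form $a^2$ or $xa^2$. By Remark~\ref{rem:Basic}(3), each $g_j$ is
  the mean of two elements of $G\cap\fn$. Take these elements and their
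  products with $x$, for each of the finitely many ideals $\fn$. To
  represent $f\in R_+$ by terms, use the ideal of the components on
  which $f$ vanishes.
\end{proof}

\begin{Examples}
  (1) Let $K$ be the union of the edges of a convex polytope. The
  singular points of $C$ in $K$ are vertices, and
  Prop.~\ref{prop:Pointed} applies to each of them. So $\sP(K)$ is
  finitely generated.

  (2) Let $K\subset\R^2$ consist of $[0,1]\times\{0\}$ and four
  segments centred at the origin, in four further directions. Take
  $f=y^2+x^3$. An element of $I(f)\cap R_+$ that is congruent to $x^3$
  modulo $J(f)$ has order at least $4$ on the four two-sided
  branches. It then lies in $\fm^4$, so it cannot have order $3$ on the
  $x$-axis. Thus (A) fails. The analogue for ordinary polynomials of
  the main result of \cite{Pl12} is therefore false, even for a plane
  graph.
\end{Examples}

\section{Plane curves}\label{sec:plane}

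\begin{Thm}\label{thm:Plane}
  Let $C$ be a reduced plane curve such that $K=C(\R)$ is compact and
  Zariski dense. Then $P$ is finitely generated if and only if the
  following holds at every non-isolated point $p\in K$. The components
  that have a real branch at $p$ have only real smooth branches
  there. These branches form an ordinary node, or else they belong to
  distinct components and satisfy one of the following conditions:
  \begin{enumerate}
  \item They are pairwise transversal.
  \item All contact orders are even.
  \item Their number is odd, exactly one pair is tangent, and this pair
    has odd contact order.
  \end{enumerate}
\end{Thm}

We have to decide when a finite subset of $G$ generates at $p$. The
components without a real branch at $p$ can be discarded. To see this,
let $\Phi$ be the equation of the remaining components, and put
$R'=R/(\Phi)$. A generating set for $R$ clearly gives one for $R'$.

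Conversely, lift a generating set of $R'$ to $G$. Given $f\in R_+$, let
$h$ be the equation of the discarded components on which $f$
vanishes. It has no real zeros in a punctured neighbourhood of $p$, so
we may assume that it is positive there. Write $f=hf_1$ and represent
$f_1$ in $R'$. This gives $f=\sum hg\,a^2+h\Phi(z_1^2-z_2^2)$. Hence
the finitely many elements $hg$ and $\pm h\Phi$ generate at $p$.

By Prop.~\ref{prop:Necessary}, we may now assume that
\[
R=\R[[x,y]]/(\ell_1\cdots\ell_k),\qquad \ell_i=y-\phi_i(x),\qquad
\phi_i\in x\R[[x]].
\]
All branches are two-sided, and the contact orders are
$m_{ij}=\ord(\phi_i-\phi_j)$. For $v\in(\Z\cup\{\infty\})^k$, put
$I_v=\{h\in R\ |\ \ord_i(h)\ge v_i\text{ for all }i\}$. If $v$ is the
vector of orders of $f\in R_+$, then its finite entries are even, and
\[
I=I_v,\qquad J=I_{v+1},\qquad J\cap R_+\subset I_{v+2},
\]
where integers are added to all entries of $v$.

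\begin{proof}[Proof of Thm.~\ref{thm:Plane}, sufficiency]
  At an ordinary node, every element of $R_+$ is a square. In the other
  cases $G=R_+$, and all $m_{ij}$ have the same parity.

  For a numbering of the branches, put $\pi_j=\ell_1\cdots\ell_{j-1}$
  and $d_j(i)=\ord_i(\pi_j)-v_i$ for $i\ge j$. Call the numbering
  \emph{adapted to $v$} if
  \[
  w_j:=d_j(j)=\min_{i\ge j}d_j(i)\quad\text{for all }j.
  \]
  Such a numbering can be chosen one branch at a time. The $\pi_j$ form
  a basis of $R$ over $\R[[x]]$. Restricting successively to the
  branches $1,2,\dots,k$ shows that
  \begin{equation}\label{eq:Newton}
    \sum a_j\pi_j\in I_v\iff\ord(a_j)\ge -w_j\text{ for all }j.
  \end{equation}
  Now let $v$ be the vector of orders of $f\in R_+$.

  (A) Let $h\in I$ with $\lambda(h)\ge 0$. Put $\epsilon_i=1$ if
  $v_i<\infty$ and $\lambda_i(h)=0$, and $\epsilon_i=0$ otherwise, so
  that $h\in I_{v+\epsilon}$. Choose a numbering adapted to
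  $v+\epsilon$. The branches with $v_j=\infty$ come first. For any
  other $j$ and $i\ge j$, the difference $d_j(i)-d_j(j)$ is even and at
  least $\epsilon_i-\epsilon_j$. It is therefore at least $0$ and at
  least $2(\epsilon_i-\epsilon_j)$. So the numbering is also adapted to
  $v$, $v+1$ and $v+2\epsilon$.

  By \eqref{eq:Newton}, the summand $a_j\pi_j$ of $h$ lies in $I_{v+1}$
  if $\epsilon_j=1$, and in $I_{v+2\epsilon}$ if $\epsilon_j=0$. Thus
  $h$ is congruent modulo $J$ to some $h'\in I_{v+2\epsilon}$. For
  large $N$, the element $h'+Nx^2f$ lies in $I\cap R_+$, as required.

  (B) Let $L\subset J$ be real. For $h\in I_{v+2}$ and large $N$, the
  two elements $Nx^2f\pm h$ are terms whose sum lies in $\fm I$. Hence
  $I_{v+2}\subset L$. Take a numbering adapted to $v$. Then $J$ is
  generated by the elements $x^{\max(0,1-w_j)}\pi_j$ with $w_j$
  finite. Such an element lies in $xI$ if $w_j\le 0$, and in $I_{v+2}$
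  if $w_j\ge 2$. If $w_j=1$, then $j>1$, and
  $\pi_j=\ell_{j-1}\pi_{j-1}\in\fm I$ provided that $w_{j-1}\ge 0$. It
  remains to exclude the case
  \[
  w_{j-1}<0,\qquad w_j=1.
  \]
  In case (2), this is impossible because $w_j$ is even.

  In cases (1) and (3), let $l\ge j$. Some summand $a_i\pi_i$ of $f$
  has order exactly $v_l$ on the branch $l$. By \eqref{eq:Newton}, this
  requires $i<j$ and $d_i(l)=w_i$. The finite numbers $w_i$ increase
  strictly. If $l$ were transversal to the branches $i,\dots,j-1$, we
  would get
  \[
  w_j\le d_j(l)=w_i+j-i\le w_{j-1}+1\le 0.
  \]
  So every branch $l\ge j$ is tangent to a branch with index less than
  $j$. This cannot happen in case (1). In case (3), it forces
  $j=k$. But $w_k\equiv k-1$ is then even.
\end{proof}

For the converse, we isolate three forbidden configurations. Call a
set of branches \emph{consecutive} if it is an interval when the
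$\phi_i$ are ordered by their values at small $x>0$. Its \emph{depth}
is the least contact order among its members. For a set $B$ of
branches, put $h_B=\prod_{i\notin B}\ell_i$. Finally, put
$\gamma_i=\sum_{j\ne i}m_{ij}$.

\begin{Lemma}\label{lem:Forbidden}
  If \textup{(A)} and \textup{(B)} hold for all $f\in R_+$, then none
  of the following occurs.
  \begin{enumerate}
  \item[(a)] A consecutive set $B$, $|B|\ge 2$, of depth $m\ge 2$, such
    that $\ord_i(h_B)+m$ is odd for all $i\in B$.
  \item[(b)] A set $B=B'\cup\{l\}$ on which all orders of $h_B$ are
    odd. Here $B'$ is consecutive, $|B'|\ge 2$, its depth $m$ is even,
    and $l$ has odd contact order $\mu<m$ with each member of $B'$.
  \item[(c)] Two tangent directions, each shared by exactly two
    branches, with $\gamma_i$ even for these four branches.
  \end{enumerate}
\end{Lemma}

\begin{proof}
  We use two observations. First, for $z\in\R[[x,y]]$, the difference
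  $z(x,\phi_i)-z(x,\phi_j)$ has order at least $m_{ij}$, with equality
  if and only if $\partial_yz(0)\ne 0$. Second, (B) fails for $f$ if
  there is $n<k$ with
  \begin{equation}\label{eq:Order}
    I\subset\fm^n,\qquad J\not\subset\fm^{n+1},\qquad I_{v+2}\subset\fm^{n+1}.
  \end{equation}
  Indeed, as $n<k$, membership in $\fm^n$ and $\fm^{n+1}$ can be tested
  in $\R[[x,y]]$, where orders are additive. If $ga^2$ and $gb^2$ are
  terms and the latter lies in $J$, then $ga^2\in\fm^n$ and
  $gb^2\in\fm^{n+1}$. Hence $gab\in\fm^{n+1}$. So $J\cap\fm^{n+1}$ is a
  proper real subspace of $J$.

  (a) For a suitable sign, $f=\pm h_Bx^{m-1}$ lies in $R_+$. We have
  $I\subset h_B\fm$, and $h_B\ell_i\in J$ for $i\in B$. If $h_Bz\in
  I_{v+2}$, then $z$ has order greater than $m$ on all of $B$. The
  first observation gives $\partial_yz(0)=0$, and then
  $z\in\fm^2$. Thus \eqref{eq:Order} holds with $n=k-|B|+1$.

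  (b) Fix $i\in B'$. For suitable signs,
  \[
  f=h_B\bigl(\pm x^{m-1-\mu}\ell_l\pm\ell_i\bigr)\in R_+.
  \]
  The vector $\lambda(\pm h_B\ell_i)$ has entry $1$ at $l$ and entries
  $0$ on $B'$. By (A), there is $h_Bz\in I\cap R_+$ with the same
  $\lambda$. Then $z$ has order $\mu$ on $l$. On each branch in $B'$,
  its order exceeds $m-1$ and is odd or infinite, so it exceeds
  $m$. Comparing $l$ with $i$ gives $\partial_yz(0)\ne 0$. Comparing
  two branches of $B'$ with contact order $m$ gives $\partial_yz(0)=0$.

  (c) Let the pairs be $\{1,2\}$ and $\{3,4\}$, with contact orders $m$
  and $m'$, and let $B$ be their union. For suitable signs,
  $f=h_B(\pm\ell_3^m\pm\ell_1^{m'})$ lies in $R_+$, since its order on
  $i\in B$ is $\gamma_i-2$. We have $I\subset h_B\fm^2$ and
  $h_B\ell_1\ell_3\in J$. If $h_Bz\in I_{v+2}$, then
  $z\equiv\theta\ell_1\ell_3$ modulo $\fm^3$ for some
  $\theta\in\R$. If $\theta\ne 0$, the restrictions of $z$ to the
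  branches $1$ and $2$, written in the parameter $\ell_3$, differ in
  order $m+1$. But both have order at least $m+2$. So $\theta=0$, and
  \eqref{eq:Order} holds with $n=k-2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Plane}, necessity]
  A \emph{cluster} is a set of at least two branches of the form
  $\{i\}\cup\{j\ne i\ |\ m_{ij}\ge\mu\}$. Clusters are
  consecutive. For a cluster $B$, let $m(B)$ be its depth, and let
  $n(B)$ be the order of $h_B$ on any of its members. By
  Lemma~\ref{lem:Forbidden}(a),
  \begin{equation}\label{eq:Parity}
    m(B)\ge 2\quad\Longrightarrow\quad m(B)\equiv n(B)\pmod 2.
  \end{equation}
  For a maximal proper subcluster $B'\subset B$, we have
  $n(B')=n(B)+|B\setminus B'|\,m(B)$. It follows by induction that all
  contact orders within a cluster of even depth are even. By
  \eqref{eq:Parity}, $\gamma_i$ is even for the members of such a
  cluster, and also for the members of a two-element cluster of depth
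  at least $2$.

  If the set of all branches has even depth, we are in case (2); the
  components are distinct by Prop.~\ref{prop:Necessary}. If its depth
  is odd and $k=2$, then \eqref{eq:Parity} shows that we have a
  node. The case $k=1$ is trivial. In all other cases, choose a minimal
  cluster $B$ of odd depth $\mu$ with $|B|\ge 3$. The relation
  $m_{ij}>\mu$ divides $B$ into at least two classes. Each class is a
  single branch, a pair with odd contact order, or a cluster of even
  depth.

  Suppose that there is a class $E$ of even depth. Let $B'\subset E$ be
  consecutive with $|B'|\ge 2$, and let $l\in B\setminus E$. The order
  of $h_{B'\cup\{l\}}$ on $i\in B'$ is congruent to $\gamma_i-\mu$,
  hence odd. By Lemma~\ref{lem:Forbidden}(b), its order
  $\gamma_l-|B'|\mu$ on $l$ must be even. This forces $|E|=2$, and it
  shows that $\gamma_i$ is even for all $i\in B$. But modulo $2$,
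  \[
  \gamma_i\equiv
  \begin{cases}
    n(B)+|B|-2&\text{if $i$ lies in a class of even depth,}\\
    n(B)+|B|-1&\text{otherwise.}
  \end{cases}
  \]
  So all classes are pairs of even depth, and $n(B)$ is even. By
  \eqref{eq:Parity}, $\mu=1$. This contradicts
  Lemma~\ref{lem:Forbidden}(c).

  Thus all contact orders in $B$ are odd. Suppose that $\mu\ge 3$, so
  that $n(B)$ is odd. We can delete one of the two ends of the interval
  $B$ without changing its depth, and the remaining set violates
  Lemma~\ref{lem:Forbidden}(a). Hence $\mu=1$, and $B$ is the set of
  all branches. By Lemma~\ref{lem:Forbidden}(c), there is at most one
  tangent pair. If there is one, then $k-1\equiv\gamma_i$ is even. So
  (1) or (3) holds.

  It remains to show that the components are distinct. Number the
  branches by their values at small $x>0$, and read indices modulo $k\ge
  3$. Since all contact orders are odd, $f=\pm\ell_i\ell_{i+1}$ lies in
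  $R_+$ for a suitable sign, and $I(f)=fR$. A term $ga^2$ with
  $a\in\fm$ lies in $\fm f$, because $ga\in fR$. So some $g\in G$
  generates $fR$. This means that a component containing one of the
  branches $i$, $i+1$ has no branch outside this pair. The component of
  $i$ therefore has all its branches in
  $\{i-1,i\}\cap\{i,i+1\}=\{i\}$.
\end{proof}

\section{Positivity in $\sC^r(\Delta)$}

Let $\Delta\subset\R^n$ be a purely $n$-dimensional simplicial
complex. The algebra $\sC^r(\Delta)$ of \emph{$C^r$ splines} consists
of the piecewise polynomials whose pieces have the same partial
derivatives up to order $r$ at all common points.

\begin{Thm}\label{thm:Splines}
  Let $r\ge 1$, and assume that some two simplices of $\Delta$ share a
  facet. The non-negative elements of $\sC^r(\Delta)$ form a finitely
  generated preordering if and only if $n=1$ and $r$ is odd. If $r$ is
  odd and $\Delta$ is an interval with vertices $x_0<\dots<x_s$ and
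  tent functions $T_0,\dots,T_s$, this preordering is generated by
  \[
  (x-x_0)(x_s-x),\qquad (T_{i-1}T_i)^{r+1},\qquad (T_{i-1}T_i)^{r+2}
  \qquad(i=1,\dots,s).
  \]
\end{Thm}

\begin{proof}
  Let $n=1$. We may assume that $\Delta$ is an interval. Then
  $\sC^r(\Delta)$ is the coordinate ring of a chain of lines, in which
  $K=\Delta$ is Zariski dense. The singular points are the interior
  vertices. At such a point, with $m=r+1$,
  \[
  R=\{(u,w)\in\R[[t]]^2\ |\ u\equiv w\bmod t^m\},
  \]
  and $R_+$ is defined by $u\ge 0$ for $t>0$ and $w\ge 0$ for $t<0$.

  Let $r$ be odd, so that $m$ is even. The listed functions describe
  $K$, and they clearly generate at the non-singular points. At an
  interior vertex, they include $(t^m,0)$, $(t^{m+1},0)$, $(0,t^m)$ and
  $(0,-t^{m+1})$, up to unit squares. These represent all elements of
  $R_+$ of order at least $m$. If $(u,w)\in R_+$ has smaller order,
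  then this order is even, and the leading coefficient is
  positive. Hence $u-Nt^m=a^2$ is a square for every $N$, and
  \[
  (u,w)=(a,a)^2+(Nt^m,\ w-u+Nt^m).
  \]
  For large $N$, the last summand lies in $R_+$ and has order $m$. The
  claim follows from Thm.~\ref{thm:LocalGlobal}.

  Let $r$ be even, and take $f=(t^r,t^r)$. Then $I\subset\fm$ and
  $J=t^m\wt R$. The proper subspace
  \[
  L=\{(u,w)\in J\ |\ u\equiv w\bmod t^{m+1}\}
  \]
  contains $J\cap\fm^2$, and hence $\fm I$. Since $m$ is odd, every
  element of $L\cap R_+$ has order greater than $m$ on both
  branches. So does each term $gb^2$ in a sum that lies in $L$. Let
  $a\in\fa_g$. If $b$ is a unit, then $gab\in t^{m+1}\wt R\subset
  L$. Otherwise, $gab\in J\cap\fm^2\subset L$, because $ga\in\fm$. Thus
  $L$ is real, and (B) fails.

  Finally, let $n\ge 2$, and suppose that every non-negative spline is
  a sum of elements $ga^2$, with $g$ in a finite set $\Gamma$ of
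  non-negative splines. Let $\sigma_+$ and $\sigma_-$ share a
  facet. Choose a point in the relative interior of this facet at which
  each $g\in\Gamma$ is non-zero, unless $g$ vanishes on the whole
  facet. Take affine coordinates $(x,y,\dots)$ centred at this point,
  with $\pm y\ge 0$ on $\sigma_\pm$.

  Let $2k\in\{r+1,r+2\}$, so that $k\le r<2k$. Let $\omega$ be the
  $2k$-th power of the product of the equations of all other facets of
  $\sigma_+$ and $\sigma_-$. Define
  \[
  F=\omega\,(y-x^2)^{2k}\ \text{ on }\sigma_+,\qquad
  F=\omega\bigl((y-x^2)^{2k}-y^{2k}\bigr)\ \text{ on }\sigma_-,
  \]
  and $F=0$ elsewhere. This is a non-negative $C^r$ spline.

  Restrict a representation of $F$ to the $(x,y)$-plane. Since $F(x,0)$
  has order $4k$, there is a summand $ga^2$ such that $g(0)>0$ and
  $a(x,0)$ has order $2k$. Near the origin, $a^2=O(F)$. On $\sigma_+$,
  this gives $a=(y-x^2)^kb$ for a polynomial $b$ with $b(0)\ne 0$. So
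  $a(0,y)$ has order $k$ for $y\ge 0$. On the other hand, $F(0,y)=0$
  for $y\le 0$, and hence $a(0,y)=0$ there. As $k\le r$, the function
  $a$ is not of class $C^r$, a contradiction.
\end{proof}

\end{document}
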